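# The Exact Fit Threshold for Sample Correlation Matrices of Factor Models with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a $k$ factor correlation matrix to an $n\times n$ correlation matrix leaves $s=((n-k)^2-(n+k))/2$ degrees of freedom. The least $k$ with $s\le0$ is the Ledermann bound. Almost every matrix needs at least this many factors for an exact fit, but an open set of matrices needs $n-1$. We consider the sample correlation matrix of $N$ observations from a factor model with Gaussian noise, arbitrary loadings, at most $n^{1/2-1/\alpha}$ factors, and noise levels at least $n^{-\alpha}$, where $(1+1/\alpha)n\le N\le n^\alpha$ and $\alpha>2$ is fixed. With probability tending to one, the least number of factors that reproduces this matrix is exactly the Ledermann bound. When $s=0$ the nearest $k$ factor problem has, with probability tending to one, $n^{\Theta(n)}$ global minimizers up to rotation. When $1\le s\le cn$, for a small constant $c$, its optimal distance is $n^{-\Theta(n/s)}$ with probability tending to one. The proof adds one variable at a time and uses analytic continuation to turn second moment estimates into lower bounds that hold with high probability.

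**Key words.** correlation matrix, factor structure, Ledermann bound, minimum rank factor analysis, Frisch problem, Wishart matrix, random equations

**AMS subject classifications.** 62H25, 60B20, 65F30

## 1. Introduction

In credit risk, psychometrics, and system identification an empirical correlation matrix is often replaced by one generated by a factor model. Such a matrix has the form

$$C(X)=XX^T+\operatorname{diag}(I-XX^T),\qquad X\in\mathbb R^{n\times k},$$

where the rows of $X$ have 2-norm at most 1. Borsdorf, Higham, and Raydan [2] analyze, and compare methods for, the nearness problem

$$\operatorname{dist}_k(A)=\min_X\|A-C(X)\|_F \tag{1.1}$$

over such $X$. In their experiments the way the minimum falls with $k$ depends strongly on the class of matrices. We determine where it reaches zero when $A$ is a sample correlation matrix from a factor model with Gaussian noise and few factors.

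A candidate answer goes back to Ledermann [8]. There are $n(n-1)/2$ equations and, allowing for rotations, $nk-k(k-1)/2$ unknowns. The excess of equations is

$$s=\tfrac12\big((n-k)^2-(n+k)\big),$$

and for $k\le n$ we have $s\le0$ precisely when $k$ is at least

$$k_*=\left\lceil\tfrac12\big(2n+1-\sqrt{8n+1}\big)\right\rceil .$$

Shapiro [14] proved that the symmetric matrices whose rank can be reduced to $k$ by changing the diagonal have positive measure if and only if $k\ge k_*$. Thus $k_*$ factors are almost surely necessary.

The count does not show that they suffice, because the solution must be real and must satisfy semidefiniteness constraints. Guttman [6] stressed that $n-1$ factors can be required. By a theorem of Reiersøl this happens on a nonempty open set; see [12]. Finding the least number of factors is NP-hard [18]. As for uniqueness, a generic $k$ factor matrix has only one representation, up to rotation, when $s>0$ [1], while an example with $s=0$ and two representations is given in [19].

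We show that, for the sample matrices specified in section 2, the count is exactly right with probability tending to one. No spare factor is needed, even when there are exactly as many equations as unknowns. We also find, up to constants in the exponent, the number of solutions in that case and the value of (1.1) just below the threshold.

The closest earlier work on the probabilistic side is Subag's proof that large Gaussian polynomial systems have real solutions [16]. There the equations are independent and the normalized variance of the number of solutions tends to zero. Our equations are dependent, and our second moment bounds are far too weak for Chebyshev's inequality. We instead add constraints in stages, as in the cavity method for the perceptron [17]. At each stage we use a dimension-free bound for the small values of an analytic function, in the spirit of [3], [11].

Section 2 states the theorem, and section 3 proves the parts that follow from a covering argument. Section 4 rewrites the problem in terms of a Schur complement and constructs a family of trial diagonals. Section 5 analyzes the addition of one variable, and section 6 estimates the interaction of two trial diagonals. The proof is completed in section 7, and section 8 contains concluding remarks.

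We write $\|\cdot\|$ for the vector and matrix 2-norms and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Positive constants $c,C$ depend only on the parameter $\alpha$ below and may change between occurrences. We take $n$ large, and "with high probability" means with probability $1-o(1)$, uniformly in the other parameters.

Three standard facts are used freely [4], [13].

- The singular values of an $i\times j$ standard Gaussian matrix, $i\le j$, lie within $\sqrt i+t$ of $\sqrt j$, except with probability $2e^{-t^2/2}$.
- A 1-Lipschitz function of a standard Gaussian vector $b$ lies within $t$ of its median, with the same exceptional probability.
- The Hanson–Wright inequality states that $\mathbb P(|b^TEb-\operatorname{tr}E|>t)\le2\exp(-c\min\{t^2/\|E\|_F^2,\,t/\|E\|\})$.

## 2. Main result

Consider the model

$$\xi=X_0\eta+F\varepsilon,$$

where $X_0\in\mathbb R^{n\times q}$, $F$ is diagonal, and each $\xi_i$ has variance 1. The noise $\varepsilon$ is standard Gaussian. The factor vector $\eta$ is independent of $\varepsilon$ and has any distribution with mean zero and identity covariance. Let $A$ be the sample correlation matrix of $N$ independent observations, formed with or without subtracting the sample mean. Fix $\alpha>2$ and assume

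$$(1+1/\alpha)n\le N\le n^\alpha,\qquad 0\le q\le n^{1/2-1/\alpha},\qquad f_{ii}\ge n^{-\alpha}. \tag{2.1}$$

Two minimizers in (1.1) are *equivalent* if they differ by an orthogonal right factor.

**Theorem 2.1.** *Under these assumptions there are $c,C>0$ such that each of the following holds with high probability.*

(a) *If $s\le0$ then $\operatorname{dist}_k(A)=0$, and (1.1) has at least $n^{cn}$ inequivalent minimizers.*

(b) *If $s=0$ then (1.1) has at most $n^{Cn}$ inequivalent minimizers.*

(c) *If $1\le s\le cn$ then $n^{-Cn/s}\le\operatorname{dist}_k(A)\le n^{-cn/s}$.*

*In particular, with high probability the least $k$ for which $A$ has $k$ factor structure is $k_*$.*

The case $s=0$ occurs, with $k=k_*$, whenever $n$ is a triangular number.

We begin with two reductions. It suffices to prove (a) for $k=k_*$, since zero columns can be appended to $X$. We may therefore assume $-n/4\le s\le n$. Put

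$$r=n-k,\qquad m=r(r-1)/2=k+s .$$

Then $r\asymp\sqrt n$ and $r(r+1)/2=n+s$.

Next, multiply the data matrix on the left by $F^{-1}$, which does not change $A$. Multiply it on the right by an orthogonal matrix that moves the row space of the factor observations into the last $q$ coordinates. The other columns are then standard Gaussian and independent of these $q$ columns. Subtracting the mean removes one more column. Condition on the last $q$ columns, bound their norm by Markov's inequality, rename $N$, and increase $\alpha$. We may then assume that $A$ is the unit diagonal scaling of

$$S=N^{-1}GG^T+ZZ^T. \tag{2.2}$$

Here $G\in\mathbb R^{n\times N}$ is standard Gaussian, $Z\in\mathbb R^{n\times q}$ is deterministic, $\|Z\|\le n^\alpha$, and $N,q$ satisfy (2.1).

With high probability $1/2\le S_{ii}\le n^C$ for all $i$. By diagonal scaling, $\operatorname{dist}_k(A)$ is then within a factor $n^C$ of the distance from $S$ to the set

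$$\{XX^T+\Psi:\ X\in\mathbb R^{n\times k},\ \Psi\succeq0\text{ diagonal}\}.$$

When the distance is zero, equivalence classes of minimizers correspond to the distinct matrices $\Psi$ in such representations of $S$.

## 3. Lower bound for the distance

Partition $S$ with $S_{11}$ of order $k$ and $S_{22}$ of order $r$.

**Lemma 3.1.** *Conditionally on $S_{11}$ and $S_{12}$, the upper triangle of $S_{22}$ has density at most $n^{Cn}$ on $\mathbb R^{n+s}$.*

*Proof.* Condition on the first $k$ rows of $G$ and on the projections of the other rows onto their span. Then $NS_{22}$ is a constant plus a Wishart matrix $U$ with $N-k$ degrees of freedom. With $p=(N-k-r-1)/2$, the density of $U$ is

$$\frac{(\det U)^pe^{-\operatorname{tr}U/2}}{2^{(N-k)r/2}\,\pi^{r(r-1)/4}\prod_{i=0}^{r-1}\Gamma((N-k-i)/2)} .$$

This is at most 1, because $\lambda^pe^{-\lambda/2}\le2^p\Gamma(p+1)$ for $\lambda\ge0$. Scaling contributes the factor $N^{n+s}$. $\square$

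**Lemma 3.2.** *For $0<t<1$, let $\mathcal N_t$ be the number of $\psi\in t\mathbb Z^n\cap[0,n^C]^n$ for which $S-\operatorname{diag}(\psi)$ is entrywise within $2t$ of some $XX^T$ with $X\in\mathbb R^{n\times k}$. Then $\mathbb E\,\mathcal N_t\le n^{Cn}t^s$.*

*Proof.* Choose $k$ rows of $X$ that include a basis of maximal volume for its row space. After one of at most $2^n$ choices of partition, we have $X_2=T^TX_1$ with $|T_{ij}|\le1$. Write $S'=S-\operatorname{diag}(\psi)$, and let $\approx$ denote equality up to $n^Ct$. Then

$$S_{12}\approx S_{11}'T,\qquad S_{22}'\approx T^TS_{12}.$$

If $T_0$ also has entries bounded by 1 and satisfies the first relation, then

$$S_{22}'\approx T^TS_{11}'T_0\approx S_{12}^TT_0 .$$

So $\psi$, $S_{11}$, and $S_{12}$ confine $S_{22}$ to a cube of side $n^Ct$. By Lemma 3.1 this event has probability at most $n^{Cn}t^{n+s}$. Now sum over the partitions and over the $(n^C/t)^n$ grid points. $\square$

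Taking $t=n^{-2Cn/s}$ proves the lower bound in Theorem 2.1(c). If $s=0$, the number of exact diagonals in $[0,n^C]^n$ is at most $\liminf_{j\to\infty}\mathcal N_{1/j}$. Fatou's lemma and Markov's inequality then give (b).

## 4. Schur complement formulation

Put $\omega=n^{-a}$, where $a>0$ is small. The letter $\Lambda$ denotes a quantity $C\omega^{-C'}$, with $C'$ absolute, that may change between occurrences. There are finitely many occurrences, and we choose $a$ so that each is at most $\min\{n^{0.001},n^{1/(2\alpha)}\}$. Define

$$L=\frac{\sqrt n}{\log^2n},\qquad 
\tau=\begin{cases}e^{-n^3},&s\le0,\\ \omega^{n/(60s)},&s\ge1.\end{cases} \tag{4.1}$$

We assume $s\le cn$ with $c$ so small that $\tau\le1/n$.

Let $P_i=(r-1)+\cdots+(r-i)$. Let $P=P_{i_0}$ be the first of these sums that is at least $n/\log^2n$. Then $P\le2n/\log^2n$, $i_0=o(r)$, and $m-P\ge n/2$.

### 4.1. The equations

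Let $U$ have orthonormal columns spanning the range of $Z$. Permute the variables so that the $r$ shortest rows of $U$ come last. Each of these rows has squared norm at most $2q/n$, and $rq/n\to0$. Partition $U$ and $Z$ after row $k$. The matrix $\Theta=U_1(U_1^TU_1)^{-1}U_2^T$ then satisfies

$$Z_2=\Theta^TZ_1,\qquad \|\Theta e_i\|^2\le4q/n,\qquad\|\Theta\|=o(1).$$

Write $G^T=[\sqrt N\,Y^T,\ B]$ with $B=[b_1,\dots,b_r]$, and put

$$\delta=\sqrt{k/N},\qquad W=(YY^T-I)/\delta,\qquad E=Z_1Z_1^T/\delta .$$

With high probability the singular values of $Y$ lie in $[c,3]$ and $\|W\|\le C$. We work on this event. For $d\in\mathbb R^k$ define

$$\Psi=I-\delta\operatorname{diag}(d),\quad M_0=\operatorname{diag}(d)+W,\quad M=M_0+E,\quad H(d)=I-\delta^{-1}Y^TM^{-1}Y .$$

Thus $S_{11}-\Psi=\delta M$. With $J=M^{-1}E=I-M^{-1}M_0$, expanding (2.2) gives

$$N\big(S_{22}-S_{21}(\delta M)^{-1}S_{12}\big)=B^THB-\sqrt N\,(B^TY^TJ\Theta+\Theta^TJ^TYB)+N\delta\,\Theta^TM_0J\Theta. \tag{4.2}$$

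We obtain an exact fit if $\Psi\succeq0$, $M\succ0$, and (4.2) is diagonal and nonnegative. This is a system of $m$ equations in the $k$ unknowns $d_i$.

We look for solutions where $M_0$ is nearly singular, since there the equations vary rapidly with $d$.

### 4.2. Trial diagonals

For $x,y\in\mathbb R^k$ write $\langle x,y\rangle=x^Ty/k$, $\bar x=k^{-1}\sum x_i$, and $\omega_x=1-\langle x,x\rangle$. With $c_0=(1-(1+1/\alpha)^{-1/2})/4$, let

$$\mathcal D=\{x\in[1-c_0,1+c_0]^k:\ \omega\le\omega_x\le2\omega\},$$

$$\mathcal D^+=\{x\in[1-2c_0,1+2c_0]^k:\ \omega/2\le\omega_x\le3\omega\}.$$

For $x\in\mathcal D^+$ set

$$h_x=1-\delta\bar x,\qquad d_i(x)=\bar x+h_x/x_i .$$

The diagonal entries of $\Psi$ are then $\psi_i=h_x(1-\delta/x_i)$. The numbers $h_x$, $d_i$, and $\psi_i$ all lie in $[c,C]$.

The function

$$\varphi(t)=t-\delta-\frac1k\sum_i\frac{\psi_i}{d_i-t},\qquad t<\min_id_i,$$

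is concave and depends only on $d$. Since $\psi_i/(d_i-\bar x)=x_i-\delta$, we have

$$\varphi(\bar x)=0,\qquad\varphi'(\bar x)=\omega_x/h_x. \tag{4.3}$$

**Lemma 4.1.** *The map $x\mapsto d(x)$ is $C$-Lipschitz in the $1$-, $2$-, and $\infty$-norms. On $\mathcal D$ the inverse of its Jacobian has $\infty$-norm at most $\Lambda$. If $x$ is uniform on $\mathcal D$ then $d(x)$ has density at most $C^k$.*

*Proof.* The Jacobian is $-h_x\operatorname{diag}(x_i^{-2})$ plus the rank one matrix with entries $(1-\delta/x_i)/k$. It is bounded in the three norms on the whole cube containing $\mathcal D^+$. On $\mathcal D$ its determinant has modulus $(\omega_x/h_x)\prod_i(h_x/x_i^2)\ge c^k$, and the Sherman–Morrison formula bounds its inverse.

The map is injective on $\mathcal D$. Indeed, $\bar x$ is the unique zero of $\varphi$ with positive slope, and $d$ and $\bar x$ determine $x$.

Finally, $\mathcal D$ contains the part of the cone generated by $[1,1+c_0/2]^k$ on which $\omega\le\omega_x\le2\omega$. This set has volume at least $c^k$. $\square$

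Normalize by putting

$$a_x=h_x^{-1}\sqrt{\omega_x/N},\qquad H_x=a_xH(d(x)),\qquad\kappa(x,y)=\frac{\sqrt{\omega_x\omega_y}}{1-\langle x,y\rangle}.$$

If $M_0\succeq\omega^3I$ then $\|H_x\|\le\Lambda/\sqrt n$ and $\|H_x\|_F\le\Lambda$. The same bounds hold for the first and second derivatives of $H_x$ in directions of $\infty$-norm at most 1.

**Lemma 4.2.** *With high probability $Y$ has the following properties.*

(i) *The set $\mathcal X$ of $x\in\mathcal D$ with $M_0\succeq2\omega^3I$ and $\operatorname{tr}H_x\ge\frac12\sqrt{\omega N}$ has at least half the volume of $\mathcal D$.*

(ii) *For all $x,y\in\mathcal D^+$ at which $M_0\succeq\omega^3I$,*

$$|\operatorname{tr}(H_xH_y)-\kappa(x,y)|\le n^{-1/5}. \tag{4.4}$$

*Proof.* *Step 1: definiteness at a fixed $x\in\mathcal D^+$.* Gordon's comparison theorem [5] shows that

$$\gamma+\sqrt N\min_{\|u\|=1}\big(\|Y^Tu\|-\|\Psi^{1/2}u\|\big)$$

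stochastically dominates

$$\|\zeta\|-\max_{\|u\|=1}\big(\xi^Tu+\sqrt N\|\Psi^{1/2}u\|\big),$$

where $\gamma\in\mathbb R$, $\zeta\in\mathbb R^N$, and $\xi\in\mathbb R^k$ are independent standard Gaussians.

The second derivative of $\varphi$ is bounded near $\bar x$, so (4.3) gives a point $t=\bar x+c\omega$ with $\varphi(t)\ge c\omega^2$. Put

$$\beta_1=1-\delta t,\qquad\beta_2=\frac\delta k\sum_i\frac{\beta_1\xi_i^2}{d_i-t}.$$

Since $I-\Psi/\beta_1=\operatorname{diag}(\delta(d_i-t)/\beta_1)$, the Cauchy–Schwarz inequality gives $(\xi^Tu)^2/(N\beta_2)+u^T\Psi u/\beta_1\le1$. Applying it again, we have with high probability

$$\big(|\xi^Tu|/\sqrt N+\|\Psi^{1/2}u\|\big)^2\le\beta_1+\beta_2=1-\delta\varphi(t)+O(\delta n^{-0.4}).$$

Also $\gamma$ and $\|\zeta\|-\sqrt N$ are $O(n^{0.1})$ with high probability. Hence $\|Y^Tu\|\ge\|\Psi^{1/2}u\|+c\delta\omega^2$ for all unit $u$. It follows that $M_0\succeq c\omega^2I\succeq2\omega^3I$ with high probability.

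*Step 2: traces at a fixed pair.* We use the standard leave-one-out argument [15]. In this step and the next we take $E=0$, so $M=M_0$, and primes refer to the second point $y$. Write $\simeq$ for equality up to $\Lambda n^{-1/2}$.

Let $v_i^T$ be row $i$ of $Y$, and let $H^{(i)}$ be $H$ formed without that row. Define $\hat t$ and $\vartheta$ by

$$N^{-1}\operatorname{tr}H=1-\delta\hat t,\qquad\vartheta=N^{-1}\operatorname{tr}(HH').$$

Schur complementation and the Sherman–Morrison formula give

$$\frac{\delta}{(M^{-1})_{ii}}=v_i^TH^{(i)}v_i-\psi_i,\qquad Hv_i=-\frac{\psi_i}{\delta}(M^{-1})_{ii}H^{(i)}v_i. \tag{4.5}$$

The matrices $H-I$ and $H^{(i)}-I$ have rank at most $k$ and norm at most $\Lambda/\delta$, and their difference has rank at most one. Since $H^{(i)}$ is independent of $v_i$, the Hanson–Wright inequality gives, with high probability for all $i$,

$$1/(M^{-1})_{ii}\simeq d_i-\hat t,\qquad v_i^TH^{(i)}H'^{(i)}v_i\simeq\vartheta .$$

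In particular $d_i-\hat t\ge\omega^3/2$, and so $1-\delta\hat t\ge\psi_i\ge c$.

The identity $\operatorname{tr}H=N-k-\delta^{-1}\operatorname{tr}(\Psi M^{-1})$ now yields $\varphi(\hat t)\simeq0$. The identity $H=I+Y^T\Psi^{-1}YH$, with (4.5), yields

$$\vartheta\Big(1-\frac1k\sum_i\frac{\psi_i'}{(d_i-\hat t)(d_i'-\hat t')}\Big)\simeq1-\delta\hat t'. \tag{4.6}$$

When the two points coincide, the bracket is the derivative of $\varphi$ at $\hat t$, and $0\le\vartheta\le\Lambda$. That derivative is therefore at least $1/\Lambda$. Concavity and (4.3) give $\hat t\simeq\bar x$, and likewise $\hat t'\simeq\bar y$. At these values the bracket in (4.6) equals $(1-\langle x,y\rangle)/h_x$. Thus, with high probability,

$$N^{-1}\operatorname{tr}H\simeq h_x,\qquad\vartheta\simeq\frac{h_xh_y}{1-\langle x,y\rangle}. \tag{4.7}$$

*Step 3: uniformity.* We have

$$\vartheta=1-\delta^2+k^{-1}\operatorname{tr}(\Psi M^{-1}\Psi'M'^{-1}).$$

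On the set where $\|Y\|\le3$ and $M,M'\succeq\frac12\omega^3I$, this is a $(\Lambda/k)$-Lipschitz function of $\sqrt N\,Y$. Extend it to the whole space with the same Lipschitz constant. Its median is located by (4.7), and a deviation of $n^{-1/4}$ has probability at most $2\exp(-n^{3/2}/\Lambda)$.

Take a union bound over pairs in a $1/n$-net of $\mathcal D^+$ in the $\infty$-norm. There are at most $(Cn)^{2k}$ such pairs. Moving to a net point changes $\vartheta$ by at most $\Lambda/n$. So the formula for $\vartheta$ holds with error $\Lambda n^{-1/4}$ for all pairs in (ii).

Restoring $E$ changes $H_x$ by a matrix of rank at most $q$ and norm at most $\Lambda/\sqrt n$. This proves (ii). Each fixed $x\in\mathcal D$ belongs to $\mathcal X$ with high probability, so (i) follows from Fubini's theorem and Markov's inequality. $\square$

Fix such a $Y$, and let $\mu$ be the uniform probability measure on $\mathcal X$.

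### 4.3. Two trial diagonals

For $x,y\in\mathcal X$ put $\Delta=d(y)-d(x)$. Let $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$ be the moduli of its entries. Call the pair *far* if $\langle\Delta,\Delta\rangle\ge\omega^{1/2}$, and *near* otherwise.

We have $H_y=(a_y/a_x)(H_x+R)$, where $a_y/a_x\asymp1$ and

$$R=(a_x/\delta)\,Y^TM'^{-1}\operatorname{diag}(\Delta)M^{-1}Y .$$

The norms of $M$ and $M'$ are at most $n^C$. Replacing them by $M_0$ and $M_0'$, which have norm at most $C$, changes $R$ by a matrix of rank at most $2q$. Hence

$$\sigma_l(R)\ge n^{-C}\Delta_{(l)},\qquad\sigma_l(R)\ge\frac{\Delta_{(l+2q)}}{\Lambda\sqrt n}. \tag{4.8}$$

Let $\nu_l(\cdot)$ denote the Frobenius distance to the matrices of rank at most $l$. Put $l_1=\lfloor n^{0.7}\rfloor$ and $\nu=\nu_{l_1}$. The next lemma shows that $H_x$ and $H_y$ become linearly independent quickly as the points move apart. The gain $\omega^{-1/4}$ is the source of the many solutions.

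**Lemma 4.3.** *For $x,y\in\mathcal X$ there is a positive semidefinite $\Upsilon\in\mathbb R^{2\times2}$ such that*

$$\nu(\theta_1H_x+\theta_2H_y)^2\ge\theta^T\Upsilon\theta\quad(\theta\in\mathbb R^2),\qquad\det\Upsilon\ge c\min\{1,\omega^{-1/4}\Delta_{(P)}\}^2 .$$

*For a far pair we can take $\det\Upsilon\ge1-C\omega$.*

*Proof.* Put $l_0=\lfloor n^{0.95}\rfloor$, $t=\Delta_{(P)}$, and $T=\Delta_{(l_0)}\ge t$.

*Case 1: the pair is far, or $t\ge n^{-0.08}$.* By (4.4) and the 2-norm bound on $H_x$, the first inequality holds with

$$\Upsilon=\begin{bmatrix}1&\kappa\\ \kappa&1\end{bmatrix}-Cn^{-1/5}I .$$

From $2(1-\langle x,y\rangle)=\omega_x+\omega_y+\langle x-y,x-y\rangle$ and Lemma 4.1 we obtain

$$0<\kappa\le\big(1+c\langle\Delta,\Delta\rangle/\omega\big)^{-1}.$$

For a far pair this gives $\kappa\le C\omega^{1/2}$. If $t\ge n^{-0.08}$, then $\langle\Delta,\Delta\rangle\ge t^2/\log^2n$ gives $1-\kappa\ge c\min\{1,\omega^{-1/2}t^2\}\gg n^{-1/5}$. Both determinant bounds follow.

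In the remaining cases it is enough to consider $\beta_1H_x+\beta_2R$, since the change of variables from $\theta$ has determinant $a_y/a_x\asymp1$. Write $\nu$ for $\nu(\beta_1H_x+\beta_2R)$.

*Case 2: $T\ge n^{0.03}t$.* On the null space of $Y$ the matrix acts as $\beta_1a_xI$, so $\nu\ge|\beta_1|/\Lambda$. By (4.8) we also have $\nu\ge n^{-0.025}T|\beta_2|/\Lambda-2|\beta_1|$. Therefore

$$\nu^2\ge(\beta_1^2+n^{-0.05}T^2\beta_2^2)/\Lambda .$$

This form has determinant at least $n^{0.01}t^2/\Lambda\ge\omega^{-1/2}t^2$.

*Case 3: $t<n^{-0.08}$ and $T<n^{0.03}t$.* Here $T\le n^{-0.05}$. Obtain $\tilde\Delta$ by projecting each $\Delta_i$ onto $[-T,T]$. Let $v$ be the vector that the Jacobian of $d$ at $x$ maps to $\tilde\Delta$. By Lemma 4.1,

$$\|v\|_\infty\le\Lambda T,\qquad\|v\|_1/k\ge ct/\log^2n .$$

Write $\dot H_v$ for the derivative of $H_x$ in the direction $v$. The matrix $H(d+\Delta)-H(d+\tilde\Delta)$ has rank at most $l_0$. Taylor's theorem therefore gives

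$$R=\dot H_v-\lambda H_x+R_1+R_2,\qquad\operatorname{rank}R_1\le l_0,\quad\|R_2\|_F\le\Lambda T^2,$$

where $\lambda$ is the derivative of $\log a_x$ in the direction $v$. Put $\beta_0=\beta_1-\lambda\beta_2$ and $R_0=\beta_0H_x+\beta_2\dot H_v$. Then $\nu\ge\nu_{2l_0}(R_0)-\Lambda T^2|\beta_2|$. For any symmetric test matrix $U$,

$$|\operatorname{tr}(R_0U)|\le\nu_{2l_0}(R_0)\|U\|_F+2l_0\|R_0\|\,\|U\|. \tag{4.9}$$

Take difference quotients in (4.4) with steps of $\infty$-norm $n^{-1/15}$. The displaced points satisfy the hypotheses of Lemma 4.2(ii). For every direction $u$ we obtain

$$|\operatorname{tr}(H_x\dot H_u)|\le n^{-0.05}\|u\|_\infty,$$

$$\operatorname{tr}(\dot H_u\dot H_v)=\frac{\langle u,v\rangle}{\omega_x}+\frac{\langle u,x\rangle\langle x,v\rangle}{\omega_x^2}+O\big(n^{-0.05}\|u\|_\infty\|v\|_\infty\big),$$

and the second formula also holds with $u$ in place of $v$.

The main term equals $\langle\mathcal Tu,\mathcal Tv\rangle/\omega_x$, where $\mathcal T$ fixes $x^\perp$ and multiplies $x$ by $\omega_x^{-1/2}$. The inverse of $\mathcal T$ has 1-norm and $\infty$-norm at most $C$. Choose $u=\mathcal T^{-1}\operatorname{sign}(\mathcal Tv)$. Then $\|u\|_\infty\le C$, $\|\dot H_u\|_F\le C\omega^{-1/2}$, and the main term is at least $c\|v\|_1/(k\omega)$.

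Apply (4.9) with $U=H_x$ and with $U=\dot H_u$, and average the resulting bounds:

$$\nu\ge c|\beta_0|+\frac{c\,\omega^{-1/2}t}{\log^2n}|\beta_2|-\Lambda n^{-0.05}\big(|\beta_0|+T|\beta_2|\big).$$

Since $T<n^{0.03}t$, this gives $\nu\ge c(|\beta_0|+\omega^{-1/4}t|\beta_2|)$. The map $(\beta_1,\beta_2)\mapsto(\beta_0,\beta_2)$ has determinant 1, so the proof is complete. $\square$

## 5. Adding one variable

In this section $b$ is standard Gaussian in $\mathbb R^N$. For a function $f$ of $b$, let $f_p$ be its Hermite component of degree $p$. The first lemma says that a function with geometrically decaying components is rarely very small, even when its variance is large.

**Lemma 5.1.** *Let $\rho_0>1$ and $\log n\le\lambda\le n$. Suppose $f$ is a real polynomial with $\mathbb Ef=1$ and $\mathbb Ef_p^2\le e^\lambda\rho_0^{-p}$ for all $p$. Then*

$$\mathbb P\big(|f(b)|<e^{-C\lambda\log n}\big)\le C/n,$$

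*where $C$ depends only on $\rho_0$.*

*Proof.* We use Cartan's estimate [9, Lecture 11] in the following form, obtained by mapping a strip conformally onto a disc. Suppose $g$ is analytic in $|\operatorname{Im}\theta|<w$ and $|g|\le e^\lambda|g(0)|$ there, with $\lambda\ge1$. Then for $0<\sigma<1/2$,

$$|g(\theta)|\ge\sigma^{C_w\lambda}|g(0)|$$

for all $\theta\in[0,\pi/2]$ outside a set of measure $\sigma$.

Let $b'$ be an independent copy of $b$. Put $b_\theta=b\cos\theta+b'\sin\theta$ and $g(\theta)=f(b_\theta)$. Each $f_p(b_\theta)$ is a trigonometric polynomial of degree at most $p$, with expected mean square $\mathbb Ef_p^2$. Thus, for $w=\frac14\log\rho_0$,

$$\mathbb E\sup_{|\operatorname{Im}\theta|<w}|g|\le\sum_p(2p+1)^{1/2}e^{pw}(\mathbb Ef_p^2)^{1/2}\le Ce^\lambda .$$

By the Cauchy–Schwarz inequality, $\mathcal G=\{f\ge1/2\}$ has probability at least $ce^{-\lambda}$. Condition on $b\in\mathcal G$. With conditional probability at least $1-1/n$, the supremum above is at most $e^{C\lambda}|g(0)|$.

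Put $\theta_0=1/(n\sqrt\lambda)$ and apply Cartan's estimate with $\sigma=\theta_0/n$. Averaging over $[\pi/2-\theta_0,\pi/2]$, we find a fixed $\theta$ in this interval with

$$\mathbb P\big(|f(b_\theta)|<e^{-C\lambda\log n}\ \big|\ b\in\mathcal G\big)\le2/n. \tag{5.1}$$

Let $\rho=\cos\theta\le\theta_0$. Relative to Gaussian measure, the conditional law of $b_\theta$ has density $T_\rho1_{\mathcal G}/\mathbb P(\mathcal G)$, where $T_\rho f=\sum\rho^pf_p$. Nelson's hypercontractive inequality [7, Chap. 5] states that $\|T_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$. The mean square of the density is therefore at most

$$\mathbb P(\mathcal G)^{-2\rho^2}\le1+C/n^2 .$$

So this law is within $C/n$ of Gaussian measure in total variation, and the result follows from (5.1). $\square$

We apply the lemma to mixtures of approximate linear constraints. For $V\in\mathbb R^{N\times j}$ and $t\in\mathbb R^j$, put

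$$Q=V(\tau^2I+V^TV)^{-1/2},\qquad o=(\tau^2I+V^TV)^{-1/2}t,$$

$$\ell(b)=\det(I+V^TV/\tau^2)^{1/2}\exp\Big(\frac{\|o\|^2}2-\frac{\|V^Tb+t\|^2}{2\tau^2}\Big). \tag{5.2}$$

This is the density of $N(-Qo,\,I-QQ^T)$ relative to standard Gaussian measure. For two such functions, indexed by $x$ and $y$, define

$$\Gamma=Q_x^TQ_y,\qquad D=\det(I-\Gamma\Gamma^T)^{-1/2}.$$

Note that $\|\Gamma\|<1$.

**Lemma 5.2.** *Let $\pi$ be a probability measure on a bounded family $(V_x,t_x)$ with $\|o_x\|^2\le L$. Suppose that $\|\Gamma\|\le1-c$ and $D\le e^L$ outside a set $\mathcal B$ of pairs, and that $\iint_{\mathcal B}D\,d\pi\,d\pi\le e^{-cn}$. Then $\bar\ell=\int\ell_x\,d\pi$ satisfies*

$$\mathbb P\big(\bar\ell(b)<e^{-CL\log n}\big)\le C/n .$$

*Proof.* Fourier inversion gives

$$\ell(b)=e^{\|o\|^2/2}(2\pi)^{-j/2}\int\exp\big(\mathrm i\theta^T(Q^Tb+o)-\tfrac12\theta^T(I-Q^TQ)\theta\big)\,d\theta .$$

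Hence $K(\rho)=\mathbb E[\ell_xT_\rho\ell_y]$ is given by

$$K(\rho)=e^{(\|o_x\|^2+\|o_y\|^2)/2}\,\mathbb E\exp\big(\mathrm i\theta^To_x+\mathrm i\theta'^To_y-\rho\,\theta^T\Gamma\theta'\big),$$

with $\theta,\theta'$ independent standard Gaussian vectors. This function is analytic for complex $\rho$ with $|\rho|\,\|\Gamma\|<1$, and there

$$|K(\rho)|\le e^L\det(I-|\rho|^2\Gamma\Gamma^T)^{-1/2}.$$

Let $\rho_0=(1-c)^{-1/2}$. Outside $\mathcal B$ we have $\|\Gamma\|_F^2\le2\log D\le2L$, so $|K|\le e^{CL}$ for $|\rho|\le\rho_0$. The integral of $|K|$ over $\mathcal B$ is at most $\beta=e^{L-cn}$ for $|\rho|\le1$. Since $\iint K\,d\pi\,d\pi=\sum\rho^p\,\mathbb E\bar\ell_p^2$, Cauchy's estimates give

$$\mathbb E\bar\ell_p^2\le e^{CL}\rho_0^{-p}+\beta .$$

Let $f$ be the sum of the components of $\bar\ell$ of degree at most $p_0=\lfloor\log(1/\beta)/\log\rho_0\rfloor$. Then $f$ satisfies Lemma 5.1 with $\lambda=CL$. Subtract the first $p_0+1$ Taylor coefficients from the value at $\rho=1$, separately on $\mathcal B$ and on its complement. This gives

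$$\mathbb E(\bar\ell-f)^2\le Ce^{CL}\beta+(p_0+2)\beta\le e^{-cn/2}.$$

Chebyshev's inequality now transfers the conclusion of Lemma 5.1 from $f$ to $\bar\ell$. $\square$

## 6. Pair estimates

Let $\Phi=\Phi(x)$ be $a_x$ times the matrix (4.2). Its entries are

$$\Phi_{il}=b_i^TH_xb_l+g_i^Tb_l+g_l^Tb_i+\gamma_{il}.$$

Here $g_i=-a_x\sqrt N\,Y^TJ\Theta e_i$ has norm at most $\Lambda\sqrt{q/n}$, and $|\gamma_{il}|\le\Lambda q/\sqrt n$. Neither depends on $B$.

Put $u_i=H_xb_i+g_i$, $V_j=[u_1,\dots,u_j]$, and $B_j=[b_1,\dots,b_j]$. The equations involving $b_{j+1}$ and its predecessors are linear in $b_{j+1}$:

$$(\Phi_{i,j+1})_{i\le j}=V_j^Tb_{j+1}+t_j,\qquad t_j=B_j^Tg_{j+1}+(\gamma_{i,j+1})_{i\le j}.$$

Let $\ell_j^x$, $o_j$, $\Gamma_j$, and $D_j$ be the corresponding objects of section 5, with $\ell_0^x=D_0=1$.

Let $\Pi_Z$ project onto the orthogonal complement of $\operatorname{range}Z_1$. Let $\mathcal E_j$ be the event that all singular values of the three matrices

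$$[Y^T,\ B_j/\sqrt N],\qquad YB_j/\sqrt k,\qquad\Pi_ZYB_j/\sqrt k$$

lie in $[c,C]$. These events decrease with $j$, and for suitable constants $\mathcal E_r$ holds with high probability.

On $\mathcal E_j$ we have $\|t_j\|\le\Lambda\sqrt q$. Projecting onto the null space of $Y$ gives $\sigma_{\min}(V_j)\ge c\sqrt\omega$. Consequently

$$\|o_j\|^2\le\Lambda q\le L\quad\text{on }\mathcal E_j,\text{ for all }x\in\mathcal X. \tag{6.1}$$

Let $\chi_i^x$ be the indicator that $\mathcal E_i$ holds and that

$$\Phi_{ii}>0,\qquad\tau^2+\|u_i\|^2\le1+\omega. \tag{6.2}$$

Our weighted count of approximate solutions is

$$\mathcal Z_j=\int w_j\,d\mu,\qquad w_j(x)=\prod_{i=1}^j\ell_{i-1}^x(b_i)\,\chi_i^x .$$

### 6.1. Change of measure

Fix $x,y\in\mathcal X$. Let $\tilde{\mathbb E}$ refer to the law under which $b_i$, given its predecessors, has density proportional to $\ell_{i-1}^x\ell_{i-1}^y$ relative to Gaussian measure. This conditional law is Gaussian, with mean $\bar b_i$ and covariance $\Sigma_i\preceq I$.

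Let $\Pi_i$ project onto the orthogonal complement of the vectors $u_l^x,u_l^y$ with $l<i$. Its range has codimension at most $2(i-1)$, and $\Sigma_i$ acts as the identity there.

Let $o$ be the vector of section 5 formed from the two sets of constraints together. Then $\|\bar b_i\|\le\|o\|$. By (5.2) and (6.1), on $\mathcal E_{i-1}$ the normalizing constant of the conditional law is

$$\mathbb E_b[\ell_{i-1}^x\ell_{i-1}^y]=D_{i-1}\,e^{(\|o_{i-1}^x\|^2+\|o_{i-1}^y\|^2-\|o\|^2)/2}\le e^LD_{i-1}e^{-\|\bar b_i\|^2/2}. \tag{6.3}$$

With $U_i=[u_i^x,u_i^y]$, define

$$\Omega_i=(1+\omega)\det(\tau^2I+U_i^T\Pi_iU_i)^{-1/2}.$$

Writing $\mathcal V=[V_j^x,V_j^y]$, we have

$$D_j^2=\frac{\det(\tau^2I+V_j^{xT}V_j^x)\det(\tau^2I+V_j^{yT}V_j^y)}{\det(\tau^2I+\mathcal V^T\mathcal V)}.$$

Apply Hadamard's inequality to the numerator and take successive $2\times2$ Schur complements in the denominator. When $\chi=\prod_{i\le j}\chi_i^x\chi_i^y$ equals 1, this gives

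$$D_j\le\Omega_1\cdots\Omega_j,\qquad\Omega_i\ge1\quad(i\le j). \tag{6.4}$$

Therefore, for $j<r$ and any event $\mathcal A$ determined by $B_j$,

$$\mathbb E\big[w_j(x)w_j(y)D_j1_{\mathcal A}\big]\le e^{rL}\,\tilde{\mathbb E}\Big[\chi1_{\mathcal A}\prod_{i\le j}\Omega_i^{r-i}e^{-\|\bar b_i\|^2/2}\Big]. \tag{6.5}$$

Note that $rL=o(n)$. Write $\tilde{\mathbb E}_i$ for conditional expectation given $B_{i-1}$.

**Lemma 6.1.** *For integers $1\le p\le n^{0.6}$, with $\Upsilon$ as in Lemma 4.3,*

$$\tilde{\mathbb E}_i\,\Omega_i^p\le(1+\omega)^{2p}\det(\tau^2I+\Upsilon)^{-p/2}. \tag{6.6}$$

*For $i\le i_0$,*

$$\tilde{\mathbb E}_i\,\Omega_i^{r-i}\le\prod_{l=P_{i-1}+1}^{P_i}\frac{n^C}{\tau+\Delta_{(l)}}. \tag{6.7}$$

*Proof.* For a positive definite $2\times2$ matrix $U$, the number $(\det U)^{-1/2}$ is the average of $(e^TUe)^{-1}$ over unit vectors $e$. Make a congruence by $(\tau^2I+\Upsilon)^{-1/2}$ and apply Jensen's inequality. Then (6.6) reduces to showing that

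$$\tilde{\mathbb E}_i\big(\tau^2\|\theta\|^2+\|\Pi_iU_i\theta\|^2\big)^{-p}\le(1+\omega)^p\quad\text{if }\theta^T(\tau^2I+\Upsilon)\theta=1. \tag{6.8}$$

Let $\sigma_l$ be the singular values of $\theta_1H_x+\theta_2H_y$. The vector $\Pi_iU_i\theta$ is an affine image of a standard Gaussian vector. Its linear part differs from that matrix by rank at most $4r$.

Consider the weights $\lambda_l=\min\{\sigma_l,\sigma_{l_1}\}^2$ for $l>4r$. Their sum is at least $\theta^T\Upsilon\theta$. Each is at most a fraction $1/N_1$ of the sum, where $N_1=l_1-4r$.

A nonzero mean can only decrease the Laplace transform of a squared Gaussian norm. So the Laplace transform at $z\ge0$ of the bracket in (6.8) is at most

$$e^{-z\tau^2\|\theta\|^2}\prod_l(1+2z\lambda_l)^{-1/2}\le(1+2z/N_1)^{-N_1/2},$$

where we used the concavity of $\log(1+t)$. The right side is the Laplace transform of $\chi^2_{N_1}/N_1$. Integration against $z^{p-1}/(p-1)!$ bounds the left side of (6.8) by $(1-2p/N_1)^{-p}\le(1+\omega)^p$.

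For (6.7), put $p=r-i$. We have $u_i^y=(a_y/a_x)(u_i^x+v)$, where $v$ is $Rb_i$ plus a fixed vector in $\operatorname{range}Y^T$. Let $\Pi'$ and $\Pi''$ project onto the intersections of $\operatorname{range}\Pi_i$ with $\operatorname{null}Y$ and with $\operatorname{range}Y^T$, respectively. Since $\Pi_i\succeq\Pi'+\Pi''$, $\Pi'v=0$, and $\Pi'u_i^x=a_x\Pi'b_i$,

$$\det(\tau^2I+U_i^T\Pi_iU_i)\ge c\,a_x^2\|\Pi'b_i\|^2\big(\tau^2+\|\Pi''v\|^2\big).$$

The two random factors are conditionally independent, because $\Sigma_i$ is the identity on $\operatorname{range}\Pi'$. That space has dimension at least $cN$, so $\tilde{\mathbb E}_i(a_x\|\Pi'b_i\|)^{-p}\le\Lambda^p$.

The singular values $\sigma_l'$ of $\Pi''R\Sigma_i^{1/2}$ satisfy

$$\sigma_l'\ge\sigma_{l+4(i-1)}(R)\ge n^{-C}\Delta_{(l+P_{i-1})},$$

by (4.8) and $P_{i-1}\ge4(i-1)$. In singular vector coordinates,

$$(\tau^2+\|\Pi''v\|^2)^{-p/2}\le\prod_{l=1}^p\big(\tau^2+(\sigma_l'\xi_l+z_l)^2\big)^{-1/2},$$

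with independent standard Gaussians $\xi_l$ and constants $z_l$. The expectation of factor $l$ is largest for $z_l=0$, and is at most $C\log(1/\tau)/(\tau+\sigma_l')$. Since $\log(1/\tau)\le n^3$, we obtain (6.7). $\square$

The bound (6.7) assigns exactly one inverse power to each of the largest coordinates of $\Delta$. This handles pairs that differ in very few coordinates, and it is why no spare unknowns are needed.

**Lemma 6.2.** *For $j<r$,*

$$\mathbb E\iint_{\mathrm{near}}w_j(x)w_j(y)D_j\,d\mu\,d\mu\le\omega^{n/20}.$$

*Proof.* In (6.5) use (6.7) for $i\le i_0$ and (6.6) for the other indices. We may take each bound to be at least 1 and extend the product to $i=r-1$. The expected integrand is then at most

$$C^nn^{CP}\prod_{l\le P}(\tau+\Delta_{(l)})^{-1}\cdot\big(\min\{1,\omega^{-1/4}\Delta_{(P)}\}+\tau^2\big)^{-(m-P)}.$$

For fixed $x$, the vector $\Delta$ has density at most $C^k$ and lies in $[-C,C]^k$. Choose the positions of its $P$ largest entries, in at most $2^k$ ways. Let $z\in\mathbb R^{k-P}$ contain the remaining entries. The last factor above is at most

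$$1+\omega^{(m-P)/4}(\|z\|_\infty+\tau^3)^{-(m-P)}. \tag{6.9}$$

Integration over the $P$ chosen entries contributes $(C\log(1/\tau))^P\le n^{CP}=e^{o(n)}$.

For a near pair $\|z\|\le\omega^{1/4}\sqrt k$. The first term of (6.9) therefore has integral at most $C^n\omega^{(k-P)/4}$.

Since $(m-P)-(k-P)=s$, the second term has integral at most

$$C^n\omega^{n/8}\tau^{-3\max\{s,0\}}\log(1/\tau).$$

By (4.1) the power of $\tau$ is at most $\omega^{-n/20}$. The total is at most $C^n\omega^{3n/40}\le\omega^{n/20}$. $\square$

### 6.2. Separated pairs

Let $\epsilon_0$ and then $\epsilon_1$ be small constants. For $x,y\in\mathcal D$ define

$$\mathcal S=\{z\in\mathbb R^k:\text{ for some }v\in\operatorname{range}Z_1,\ \Delta_iz_i=v_i\text{ whenever }|\Delta_i|\ge\epsilon_1\}.$$

This subspace does not depend on $G$. Let $\Pi_{\mathcal S}$ be its orthogonal projector. Call the pair *separated* if

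$$\#\{i:|\Delta_i|<\epsilon_1\}\le\epsilon_0k\qquad\text{and}\qquad\|\Pi_{\mathcal S}W\Pi_{\mathcal S}\|\le\epsilon_0^{1/4}.$$

By Lemma 4.1, the first condition fails on a fraction at most $C^k(2\epsilon_1)^{\epsilon_0k}\le e^{-k}$ of $\mathcal D\times\mathcal D$. When it holds, $\dim\mathcal S\le2\epsilon_0k$. The Gaussian singular value bound then shows that the second condition fails with probability at most $e^{-cn}$. By Markov's inequality we may add to our high probability assumptions on $Y$ that

$$(\mu\times\mu)(\text{not separated})\le e^{-cn}. \tag{6.10}$$

Call a pair *good at step $j$* if it is separated and

$$\|\Pi_{\mathcal S}YB_j\|\le\epsilon_0^{1/4}\sqrt k,\qquad D_j\le e^L. \tag{6.11}$$

**Lemma 6.3.** *On $\mathcal E_j$, every pair that is good at step $j$ has $\|\Gamma_j\|\le1-c$.*

*Proof.* Put $U=YB_j/\sqrt k$, and let $\Theta_j$ contain the first $j$ columns of $\Theta$. By the definition of $u_i$, we have $V_j^xw=a_x(\sqrt N\,Y^Tz+B_jw)$, where

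$$M_0z+Uw+E(z+\Theta_jw)=0. \tag{6.12}$$

Let $(z,w)$ be a unit solution of (6.12). Let $(z',w')$ solve the corresponding equation for $y$, and let $e$ be the distance between the two solutions. It suffices to prove $e\ge c$. Indeed, on $\mathcal E_j$ this bounds below the smallest angle between the ranges of $V_j^x$ and $V_j^y$, and $\|\Gamma_j\|$ is at most the cosine of that angle.

Applying $\Pi_Z$ to (6.12) gives $\|w\|\le C\|z\|$. Hence $z^T\operatorname{diag}(d)z\ge c_1$, with $c_1$ independent of $\epsilon_0$ and $\epsilon_1$.

Subtracting the two equations shows that $\operatorname{diag}(\Delta)z$ is within $Ce$ of $\operatorname{range}Z_1$. So $z$ is within $Ce/\epsilon_1$ of $\mathcal S$.

Finally, take the inner product of (6.12) with $z+\Theta_jw$. Since $E\succeq0$,

$$c_1\le|z^TWz|+|z^TUw|+C\|\Theta\|\le2\epsilon_0^{1/4}+Ce/\epsilon_1+o(1).$$

For small $\epsilon_0$ this gives $e\ge c$. $\square$

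**Lemma 6.4.** *For $j<r$, let $\beta_j$ be the integral of $w_j(x)w_j(y)D_j$ with respect to $\mu\times\mu$ over the pairs that are not good at step $j$. Then $\mathbb E\beta_j\le e^{-cn}$.*

*Proof.* Near pairs are covered by Lemma 6.2. For a far pair, (6.6) gives

$$\tilde{\mathbb E}\prod_i\Omega_i^{p_i}\le\exp\Big(C\omega\sum_ip_i\Big)\qquad\text{for integers }0\le p_i\le n^{0.6}. \tag{6.13}$$

In particular, $\prod_{i\le j}\Omega_i^{r-i}$ has mean square $e^{o(n)}$. By (6.5) and (6.10), the far pairs that are not separated contribute at most $e^{-cn}$.

Now take a separated pair, and suppose the first condition in (6.11) fails. Write $B_j=\bar B+B^\circ$, where $\bar B=[\bar b_1,\dots,\bar b_j]$. Then either $\|\bar B\|_F^2\ge c\sqrt{\epsilon_0}\,k$ or $\|\Pi_{\mathcal S}YB^\circ\|\ge\frac12\epsilon_0^{1/4}\sqrt k$.

In the first case the exponential factor in (6.5) is at most $e^{-cn}$.

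For the second case, the columns of $B^\circ$ are conditionally centered Gaussians with covariance at most $I$. Thus $\tilde{\mathbb E}\exp(\lambda z^TYB^\circ w)\le e^{9\lambda^2/2}$ for unit vectors $z,w$. A union bound over $1/4$-nets shows that this case has probability at most

$$9^{2\epsilon_0k+r}\exp(-c\sqrt{\epsilon_0}\,k),$$

with $c$ absolute. This is exponentially small when $\epsilon_0$ is small. By the Cauchy–Schwarz inequality, so is its contribution to (6.5).

Finally, suppose $D_j>e^L$ and $\chi=1$. By (6.4), $e^{-pL}\prod_{i\le j}\Omega_i^p\ge1$ for $p=\lfloor n^{0.55}\rfloor$. Insert this factor into (6.5) and use (6.13). The contribution is at most $\exp(rL-pL+C\omega rp)\le e^{-n}$. $\square$

## 7. Existence of solutions

**Lemma 7.1.** *With high probability $\mathcal Z_r\ge e^{-n}$.*

*Proof.* By Lemma 6.4, with high probability $\beta_j\le e^{-cn}$ for all $j<r$. We show inductively that $\mathcal Z_j\ge e^{-jC_1L\log n}$ for a large constant $C_1$. This is $e^{-o(n)}$, because $rL\log n=O(n/\log n)$.

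Condition on $B_j$, and suppose that the inductive bound and $\beta_j\le e^{-cn}$ hold. By (6.1) and Lemma 6.3, the measure $\pi=w_j\mu/\mathcal Z_j$ satisfies the hypotheses of Lemma 5.2. Thus, except with probability $C/n$,

$$\int\ell_j^x(b_{j+1})\,d\pi(x)\ge2e^{-C_1L\log n}. \tag{7.1}$$

For $j=0$ the integral is simply 1.

We must remove those $x$ for which (6.2) fails at $i=j+1$. Under the density $\ell_j^x$ we have $b_i=\bar b+b^\circ$, where $\|\bar b\|\le\sqrt L$. The vector $b^\circ$ is centered Gaussian, with a covariance that is at most $I$ and differs from $I$ by rank at most $r$. The vector $v=H_x\bar b+g_i$ has norm at most $\Lambda n^{-1/4}$, and

$$u_i=H_xb^\circ+v,\qquad\Phi_{ii}=b^{\circ T}H_xb^\circ+2v^Tb^\circ+O(\Lambda).$$

By Lemma 4.2, $\mathbb E\|H_xb^\circ\|^2\le1+n^{-1/5}$ and $\mathbb E\,b^{\circ T}H_xb^\circ\ge\sqrt n/\Lambda$. The Hanson–Wright inequality and the Gaussian tail bound show that (6.2) fails with probability at most $e^{-n/\Lambda}$.

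The part removed from (7.1) therefore has expectation at most $e^{-n/\Lambda}$. Since $L\log n\le\sqrt n$, it is at most $e^{-C_1L\log n}$ except with probability $1/n$.

So the induction continues on $\mathcal E_{j+1}$, except with probability $C/n$. There are $r=O(\sqrt n)$ steps, and $\mathcal E_r$ holds with high probability. $\square$

*Proof of Theorem 2.1.* Part (b) and the lower bound in (c) were proved in section 3.

Let $\mathcal X_*=\{x:w_r(x)\ge e^{-2n}\}$. By Lemma 7.1, with high probability this set carries at least half of the probability measure $\pi_r=w_r\mu/\mathcal Z_r$. From (5.2), (6.1), and (6.2),

$$w_r(x)\le(2/\tau)^me^{rL}\exp\Big(-\frac1{2\tau^2}\sum_{i<l}\Phi_{il}^2\Big).$$

Hence every $x\in\mathcal X_*$ has $|\Phi_{il}|\le n^3\tau$ for $i\ne l$, and $\Phi_{ii}>0$.

For such an $x$, subtract $\Phi_{il}/(a_xN)$ from the off-diagonal entries of $S_{22}$, and call the resulting $n\times n$ matrix $\tilde S$. No entry changes by more than $n^3\tau$. By (4.2), the matrix

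$$\tilde S-\operatorname{diag}\Big(\psi_1,\dots,\psi_k,\frac{\Phi_{11}}{a_xN},\dots,\frac{\Phi_{rr}}{a_xN}\Big)$$

has a positive definite leading block and zero Schur complement. It therefore equals $XX^T$ for some $X\in\mathbb R^{n\times k}$, and so

$$\operatorname{dist}_k(A)\le n^C\tau .$$

For $1\le s\le cn$ with $c$ small, this is at most $\tau^{1/2}$. Part (c) follows from (4.1).

Now let $s\le0$, so that $\tau=e^{-n^3}$. Cover the range of $d$ by a grid of at most $n^{Cn}$ closed cubes of side $1/n$. Two points $x,y$ whose images lie in one cube form a near pair. By (6.3), Lemma 6.2, Lemma 7.1, and Markov's inequality, with high probability

$$(\pi_r\times\pi_r)(\text{near})\le n^{-cn}.$$

So the preimage of each cube has $\pi_r$-measure at most $n^{-cn/2}$. After decreasing $c$, it follows that $d(\mathcal X_*)$ meets at least $n^{cn}$ cubes.

It remains to replace these approximate solutions by exact ones. Fix $S_{11}$, $S_{12}$, and a cube. Let $\mathcal R\subset\mathbb R^{n+s}$ be the set of blocks $S_{22}$ for which $S=XX^T+\operatorname{diag}(f_i^2)$ has a solution with $((1-f_i^2)/\delta)_{i\le k}$ in that cube. Put $\epsilon=n^3\tau$ and

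$$\mathcal R_l=\mathcal R+[-\epsilon,\epsilon]^l\times\{0\}^{n+s-l}.$$

The intersection of $\mathcal R_{l-1}$ with a line is a projection of a real algebraic set. That set is defined by equations of degree at most 2 in $O(n^2)$ variables, with slack variables for the interval constraints. By Milnor's theorem [10], such a set in $p$ variables has at most $2\cdot3^{p-1}$ connected components. So the intersection consists of at most $C^{n^2}$ intervals.

Consequently $\mathcal R_l\setminus\mathcal R_{l-1}$ meets each line parallel to axis $l$ in length at most $2\epsilon C^{n^2}$. Sum over $l$ and apply Lemma 3.1. The probability that the entries of $S_{22}$ are bounded by $n^C$ and that $S_{22}\in\mathcal R_{n+s}\setminus\mathcal R$ is at most $\epsilon\,C^{n^2}n^{Cn}$. This still tends to zero after summing over all cubes.

With high probability, then, every cube met by $d(\mathcal X_*)$ contains an exact solution. Each point lies in at most $2^k$ cubes, so after decreasing $c$ there are at least $n^{cn}$ distinct exact diagonals. This proves (a).

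The final assertion follows from (a) at $k=k_*$ and from (c) at $k=k_*-1$, where $1\le s=O(\sqrt n)$. $\square$

## 8. Conclusions

For sample correlation matrices from factor models with Gaussian noise satisfying (2.1), Ledermann's count gives the exact number of factors needed, with probability tending to one. Within these assumptions the answer does not depend on the number of population factors, their loadings, or the sample size. The open sets on which the count fails carry vanishing probability.

Theorem 2.1 has two consequences for computation in this setting. First, when equations and unknowns balance, a zero residual is far from identifying the unique variances, since there are $n^{\Theta(n)}$ exact answers. Second, with one factor too few the optimal distance is already at most $n^{-c\sqrt n}$. So for large $n$, comparing the optimal distance with a fixed or inverse polynomial tolerance will underestimate the least number of factors.

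The proof is an existence argument, and we have not optimized its constants. It leaves open whether an exact fit with $k_*$ factors can be found efficiently for these matrices, what the constants in the exponents are, and whether the theorem extends to non-Gaussian noise.
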